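# FedSAND: Convex Federated Learning with Self-Annealed Weight Decay under Unknown Norm and Growth

Claude

*Autonomous unpublished manuscript*

## Abstract

The right amount of weight decay in federated learning depends on the norm of the optimum and on how fast the loss grows around it. We show that for convex losses neither needs to be known. We assume that clients are drawn independently, that a bound $\sigma$ on their heterogeneity is given, and that regularized losses of client cohorts can be minimized exactly. Our method, *Self-Annealed Normalized Decay* (FedSAND), anneals the decay toward an anchor model until the decay term falls to the sampling noise of the cohort. It moves the anchor by comparing nested cohorts. It uses no validation data and has no parameter other than $\sigma$.

Suppose a minimizer has norm at most $B$, and the population loss rises by at least $r\,s(r)$ at distance $r\le B$ from it, with $s$ nondecreasing and at most $\sigma$. Then
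$$O\Big(1+\int_0^B\frac{\sigma^2\,r\,dr}{\max\{\Delta,\ r\,s(r)\}^2}\Big)$$
clients suffice for excess loss $\Delta$ on unseen clients with probability $0.95$, with a universal constant. For $s\le\sigma/200$ and $\Delta\le\sigma B/200$, we prove lower bounds in unrestricted dimension against all algorithms, including those that know $B$ and $s$. They match up to a universal constant for every Hölder growth $\mu r^q$ with $\mu\ge0$ and $q\ge1$, and up to a doubly logarithmic factor for arbitrary $s$.

## 1 Introduction

Federated learning (FL) trains a model on a sample of clients and deploys it to a whole population [2, 3]. Weight decay is the usual protection against overfitting that sample, and it is hard to set. Li et al. [1] found that a coefficient slightly above the best one can cost ten points of accuracy. They proposed FedNAR, which clips the gradient and the decay together and anneals the decay exponentially, and they observed that it recovers from a poor initial coefficient. Their theorem bounds the gradient of the training loss up to a nonvanishing error. It does not address overfitting, or say how much decay is right.

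Even for convex losses, the right amount depends on unknown quantities. With $N$ clients of heterogeneity $\sigma$ and an optimum of norm $B$, the classical coefficient is $\sigma/(B\sqrt N)$. If the loss grows quickly around the optimum, much faster rates are possible, but the known optimal schedules are tuned to that growth. This leads to the following question:

*Can weight decay tune itself, without validation data, and still do as well as a method that knows the norm of the optimum and the growth of the loss?*

We answer it for convex losses. We count the clients needed to reach a given excess loss, and we allow exact minimization on any cohort of sampled clients.

**Our contributions.**

- We give a stopping rule for annealing. Halve the decay until the norm of the decay term is of order $\sigma/\sqrt m$, where $m$ is the cohort size. This attains the rate $\sigma B/\sqrt m$ without knowing $B$ (Theorem 1).
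- We build FedSAND from this rule. Given only $\sigma$, it adapts to the norm of a minimizer and to an arbitrary growth profile around that minimizer, with slopes at most $\sigma$. No logarithmic factor is lost (Theorem 2).
- We prove a lower bound for algorithms that see each sampled loss in full (Theorem 3). In unrestricted dimension, and for slopes and accuracies small relative to the noise, it determines the minimax complexity of the whole Hölder family uniformly in the exponent. On these classes adaptation costs only a constant (Corollary 2).

### 1.1 Related work

**Weight decay.** Li et al. [4] learn a server-side shrinkage from a proxy dataset. Ghiasi et al. [5] scale the decay by the ratio of gradient norm to weight norm. Kassing et al. [6] analyze prescribed decay schedules for convex SGD, and Pan et al. [7] study parameter-agnostic clipped local training. These works do not give adaptive minimax bounds on the test loss.

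**Unknown distance.** Parameter-free gradient methods adapt to $B$, and to strong convexity, with logarithmic or doubly logarithmic overhead [8, 9]. Carmon and Hinder [10] show that some overhead is unavoidable when each sample gives one gradient. They also show that it can be polynomial when the gradient scale is uncertain too, which is why we take $\sigma$ as given.

The closest work is by Lawrence et al. [11]. With full access to the samples and a known Lipschitz constant, they remove the overhead for unknown distance by estimating it from a norm-penalized empirical problem. Theorem 1 is a one-stage variant of their idea. Our main results concern unknown growth as well.

**Unknown growth.** Optimal rates under known Hölder growth appear in [12]. Methods that adapt to the growth lose logarithmic factors and use a bound on the domain [13, 14, 15]. Zhu et al. [16] adapt to an arbitrary profile in one dimension, again with a logarithmic loss, and Davis et al. [17] obtain linear rates under sharp growth with tuned step decay. We know of no earlier method that adapts to both distance and growth at constant cost. Foster et al. [18] separate sample complexity from gradient complexity, and their logarithmic lower bound concerns gradient oracles. The logarithm in Theorem 3 holds with full access.

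**Borrowed ideas.** Lemma 1 is the stability argument of [19], used for proximal steps on cohorts in [20]. The stopping rule is a form of Morozov's discrepancy principle [21]. The comparison of cohorts is in the spirit of Lepski's method [22], and Corollary 1 uses standard confidence amplification [23].

## 2 Preliminaries: federated learning formulation

Clients $z_1,\dots,z_N$ are independent draws from a population. Client $z$ has a convex loss $f(\cdot;z):\mathbb R^d\to\mathbb R$, for example the average loss on its local data. The loss on an unseen client is
$$F(x)=\mathbb E f(x;z).$$
We assume that $F$ is finite and has a minimizer $x^*$. Write $F^*=F(x^*)$ and $r(x)=\|x-x^*\|$. A *cohort* $S$ is a set of sampled clients, and $F_S$ is their average loss.

**Assumption 1 (Bounded heterogeneity).** The function $h_z=f(\cdot;z)-F$ is $\zeta(z)$-Lipschitz, and $\mathbb E\,\zeta(z)^2\le\sigma^2$ for some $\sigma>0$.

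This is a uniform version of the heterogeneity assumption in [1]. It requires neither smoothness nor bounded gradients. It holds with $\sigma=2G$ when all losses are $G$-Lipschitz.

**Assumption 2 (Growth).** We have $\|x^*\|\le B$. For a nondecreasing *profile* $s:(0,B]\to[0,\sigma]$,
$$F(x)-F^*\ge r(x)\,s(r(x))\qquad\text{whenever }0<r(x)\le B .$$

The profile $s\equiv0$ is allowed, and a profile that exceeds $\sigma$ can be truncated. By convexity along rays from $x^*$, for $0<\rho\le B$,
$$r(x)\ge\rho\quad\Longrightarrow\quad F(x)-F^*\ge r(x)\,s(\rho).\tag{1}$$

For a target accuracy $\Delta>0$, define
$$\psi(r)=\max\{\Delta/r,\ s(r)\},\qquad \mathcal N(\Delta)=\int_0^B\frac{\sigma^2}{\psi(r)^2}\,\frac{dr}{r}.\tag{2}$$
Informally, it takes $\sigma^2/\psi(r)^2$ clients to detect the slope at distance $r$, and $\mathcal N$ adds this cost over all scales. Throughout, $c$ and $C$ denote positive universal constants.

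## 3 A study of weight decay on one cohort

Fix an *anchor* $x$ and a cohort $S$ of $m$ clients independent of $x$. For $w>0$, let
$$y_w=\arg\min_y\ F_S(y)+\tfrac w2\|y-x\|^2 .$$
For $x=0$ this is ordinary weight decay. For other anchors it is decay toward an earlier model. As $w$ decreases, the displacement $\|y_w-x\|$ does not decrease, and the norm $w\|y_w-x\|$ of the decay term does not increase (Appendix A.1).

> **Algorithm 1:** $\mathrm{Anneal}(x,S)$
>
> 1. Set $\nu=\sigma/\sqrt{|S|}$ and $\epsilon=100\nu$.
> 2. Let $\mathcal W=\{w\in2^{\mathbb Z}:\ w\|y_w-x\|\le\epsilon\}$.
> 3. If $\mathcal W$ has a largest element $\hat w$, return $y_{\hat w}$. Otherwise return $x$.

Let $p_w$ minimize $G_w(y)=F(y)+\frac w2\|y-x\|^2$, and put $D_w=G_w(y_w)-G_w(p_w)\ge0$.

**Lemma 1.** *Under Assumption 1, for every fixed $w>0$,*
$$\mathbb E D_w\le\frac{2\nu^2}{w},\qquad \mathbb E\|y_w-p_w\|^2\le\frac{4\nu^2}{w^2},\qquad \mathbb E F(y_w)-F^*\le\frac w2r(x)^2+\frac{2\nu^2}{w}.$$

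**Theorem 1.** *Under Assumption 1, let $R>0$ with $r(x)\le R$, and let $b=\mathrm{Anneal}(x,S)$. With probability at least $0.99$,*
$$\|b-x\|\le2R\qquad\text{and}\qquad F(b)-F^*\le\frac{400\,\sigma R}{\sqrt m}.$$

With $x=0$, self-annealed weight decay therefore attains the rate $\sigma B/\sqrt m$ without knowing $B$.

## 4 FedSAND and its analysis

### 4.1 A recursive framework

Growth allows faster rates, because each annealing step can bring the anchor closer to $x^*$. Where the loss is steep, many small cohorts are best. Where it is flat, only a large cohort can see the slope. FedSAND tries all cohort sizes on the same clients, and lets each cohort check the result of its two halves.

> **Algorithm 2:** $\mathrm{Cycle}(x,S)$, where $|S|$ is a power of two
>
> 1. Compute $b=\mathrm{Anneal}(x,S)$. If $|S|=1$, set $a=b$ and return $b$.
> 2. Split $S$ into its first half $S'$ and its second half $S''$.
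> 3. Compute $a=\mathrm{Cycle}(\mathrm{Cycle}(x,S'),S'')$.
> 4. Return $a$ if $\|a-b\|\le\frac13\|b-x\|$. Otherwise return $b$.
>
> **FedSAND.** Let $m$ be the largest power of two with $2m\le N$. Compute $\bar x=\mathrm{Cycle}(0,\{z_1,\dots,z_m\})$, and output $\hat x=\mathrm{Anne}\mathrm{al}(\bar x,\{z_{m+1},\dots,z_{2m}\})$.

The calls to Cycle form a binary tree, whose nodes are dyadic intervals of clients. The *size* of a node is the size of its cohort. The input of a node depends only on clients before its cohort, so it is independent of that cohort. Its output $x^+$ always satisfies
$$\|x^+-x\|\le\tfrac43\|b-x\|.\tag{3}$$

### 4.2 Client complexity of FedSAND

Assumptions 1 and 2 hold throughout this subsection. The first lemma says that a large enough node halves the distance to $x^*$, down to a floor. It also keeps any larger gain made by its children.

**Lemma 2.** *Let $0<\rho\le B$ with $s(\rho/8)>0$. Consider a node of size $m$ with input $x$. Conditionally on the earlier clients, its output satisfies*
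$$r(x^+)\le\max\big\{4\rho,\ \min\{r(a),\ r(x)/2\}\big\},\tag{4}$$
*except with probability at most $6500\,\sigma/(\sqrt m\,s(\rho/8))$.*

The failure probability decreases geometrically up the tree. As a result, failures destroy only a constant fraction of the progress.

**Lemma 3.** *Let $\rho$ be as in Lemma 2 and put $p=10^{-6}$. Let $n$ be a power of two with*
$$n\ge\Big(\frac{6500\,\sigma}{p\,s(\rho/8)}\Big)^2.\tag{5}$$
*Fix a node $v$ of size $2^kn$, $k\ge0$, with input $x_v$. With probability at least $1-3000\,p\,2^{-k/2}$, the outputs of $v$ and of all its ancestors are within*
$$\max\big\{4\rho,\ 2^{-2^{k-1}}r(x_v)\big\}$$
*of $x^*$.*

Applying Lemma 3 to successive parts of the profile gives the main result.

**Theorem 2.** *Under Assumptions 1 and 2, for every $\Delta>0$, if $N\ge C(1+\mathcal N(\Delta))$, then FedSAND satisfies*
$$F(\hat x)-F^*\le\Delta$$
*with probability at least $0.95$. The algorithm does not use $B$, $s$ or $\Delta$.*

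**Corollary 1.** *Under the same assumptions, for $\delta\in(0,1)$, confidence $1-\delta$ is attainable with $C(1+\mathcal N(\Delta))\log(2/\delta)$ clients, knowing only $\sigma$ and $\delta$. This version uses held-out clients to choose among independent runs.*

**Discussions.** Consider Hölder growth $s(r)=\mu r^{q-1}$ with $q\ge1$ and $\mu B^{q-1}\le\sigma$. Put $r_\Delta=\min\{B,(\Delta/\mu)^{1/q}\}$, reading $1/0$ as $\infty$. Substituting $r=r_\Delta e^t$ in (2) gives
$$\mathcal N(\Delta)=\frac{\sigma^2r_\Delta^2}{\Delta^2}\Big(\frac12+\int_0^{\log(B/r_\Delta)}e^{-2(q-1)t}dt\Big)\asymp\frac{\sigma^2r_\Delta^2}{\Delta^2}\Big(1+\min\Big\{\frac1{q-1},\ \log\frac B{r_\Delta}\Big\}\Big).\tag{6}$$
One algorithm thus attains every row of the following table. The last two rows assume $\Delta\le\mu B^q$.

| Growth of $F-F^*$ | Clients, up to a universal constant |
|---|---|
| none | $1+\sigma^2B^2/\Delta^2$ |
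| quadratic, $\mu r^2$ | $\sigma^2/(\mu\Delta)$ |
| sharp, $\mu r$ | $(\sigma/\mu)^2\log(e\mu B/\Delta)$ |

### 4.3 Understanding FedSAND

**Normalization.** Whenever $\hat w$ exists, monotonicity gives $\epsilon/2<\hat w\|b-x\|\le\epsilon$. The selected decay is therefore, up to a constant, the sampling noise of the cohort divided by the distance travelled. A halving or doubling search finds the same $\hat w$ from any initial power of two.

**Comparison with FedNAR.** FedNAR [1] normalizes the sum of gradient and decay, and fixes the annealing speed in advance. FedSAND normalizes the decay against the heterogeneity, lets the data stop the annealing, and moves the anchor. It is a different algorithm, and our results make no claim about FedNAR itself.

**Why no logarithm is lost.** Dividing the clients among the cohort sizes would cost a factor $\log N$. The tree avoids this by using the same clients at every size. Making every small cohort reliable would cost another logarithm. The comparison step avoids this by confining each failure to the cohort of its parent.

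## 5 Lower bounds

The next result applies to every algorithm, possibly randomized, that receives the $N$ client losses in full and knows $\sigma$, $B$, $s$ and $\Delta$.

**Theorem 3.** *Let $0<R\le B$ satisfy $\psi(R)\le\sigma/100$, and suppose that*
$$N\le\frac{\mathcal L(R)}{8000},\qquad\text{where }\ \mathcal L(R)=\frac{\sigma^2}{\psi(R)^2}\log\frac{eR\,\psi(R)}{\Delta}.$$
*There is a dimension in which every algorithm has excess loss greater than $\Delta$, with probability at least $0.45$, on some population satisfying Assumptions 1 and 2.*

In the construction, each client reveals a projection of $x^*$. Generic projections would soon span the whole space. Coordinate projections would avoid this, but give too little growth in sparse directions. We let each client act on one factor of a large tensor product. The sampled projections then commute with high probability, and the loss grows in every direction.

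Let $N^*(\Delta)$ be the least $N$ such that, in every dimension, some algorithm reaches excess loss $\Delta$ with probability $0.95$ on all populations satisfying Assumptions 1 and 2.

**Corollary 2.** *Suppose $s\le\sigma/200$ and $\Delta\le\sigma B/200$.*

1. *If $s(r)=\mu r^{q-1}$ with $\mu\ge0$ and $q\ge1$, then $c\,\mathcal N(\Delta)\le N^*(\Delta)\le C\,\mathcal N(\Delta)$.*
2. *For every profile, $c\,\mathcal N(\Delta)/\log\log(\sigma B/\Delta)\le N^*(\Delta)\le C\,\mathcal N(\Delta)$.*

*FedSAND attains both upper bounds.*

## 6 Limitation

Our results are statistical. Cohort problems are solved exactly, each client joins up to $1+\log_2N$ cohorts, and we do not bound communication rounds. The losses must be convex and $\sigma$ must be given. Growth is measured from one minimizer, so error bounds relative to a larger solution set are not exploited. The constants are large, the lower bound uses a very high dimension, and we report no experiments. For general profiles we have not closed the doubly logarithmic gap.

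## 7 Conclusion

For convex clients with known heterogeneity, weight decay can be annealed by a rule that uses only the training cohort. Applied on nested cohorts, this rule adapts to the norm of the optimum and to the growth of the loss around it. On the Hölder classes of Corollary 2, it needs only a constant factor more clients than the best fully informed algorithm. Achieving this with few communication rounds is a natural next question.

## A Supplementary proofs

### A.1 Proof of Lemma 1 and Theorem 1

**Two deterministic facts.** Put $\ell_w=\|y_w-x\|$. Since $w(x-y_w)\in\partial F_S(y_w)$, monotonicity of $\partial F_S$ and Cauchy–Schwarz give
$$(\ell_w-\ell_{w'})(w\ell_w-w'\ell_{w'})\le0 .$$
For $w>w'$, this forces $\ell_w\le\ell_{w'}$ and $w\ell_w\ge w'\ell_{w'}$. Hence $\mathcal W$ is closed under halving, and the output $b$ of Algorithm 1 satisfies
$$w\in\mathcal W\quad\Longrightarrow\quad\|b-x\|\le\|y_w-x\|.\tag{7}$$

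Similarly, $w(x-p_w)\in\partial F(p_w)$, so
$$0\le F(p_w)-F^*\le w\langle x-p_w,\ p_w-x^*\rangle.\tag{8}$$
In particular, $\|x-p_w\|\le r(x)$ and $r(p_w)\le r(x)$.

**Proof of Lemma 1.** If two $w$-strongly convex functions differ by a $\lambda$-Lipschitz function, their minimizers are within $\lambda/w$ of each other. Thus $\|y_w-p_w\|\le\sum_i\zeta(z_i)/(mw)$, which makes the expectations below finite.

Let $y_w^{(i)}$ be the minimizer after $z_i$ is replaced by an independent copy $z_i'$. Then
$$\|y_w-y_w^{(i)}\|\le\frac{\zeta(z_i)+\zeta(z_i')}{mw}.$$
Since $y_w$ minimizes $G_w+\frac1m\sum_ih_{z_i}$,
$$D_w\le\frac1m\sum_i\big(h_{z_i}(p_w)-h_{z_i}(y_w)\big).$$
Both $p_w$ and $y_w^{(i)}$ are independent of $z_i$, so $\mathbb Eh_{z_i}(p_w)=\mathbb Eh_{z_i}(y_w^{(i)})=0$. Therefore
$$\mathbb ED_w\le\frac1m\sum_i\mathbb E\big[h_{z_i}(y_w^{(i)})-h_{z_i}(y_w)\big]\le\frac{\mathbb E[\zeta(z_1)(\zeta(z_1)+\zeta(z_1'))]}{mw}\le\frac{2\nu^2}{w}.$$
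The second claim follows from $D_w\ge\frac w2\|y_w-p_w\|^2$. The third follows from $F(y_w)\le G_w(p_w)+D_w\le G_w(x^*)+D_w$. ∎

**Proof of Theorem 1.** Choose $w_1\in2^{\mathbb Z}$ with
$$\epsilon/4<w_1R\le\epsilon/2.\tag{9}$$
Let $w_2$ be the least $w\in2^{\mathbb Z}$ with $w\|p_w-x\|>2\epsilon$, if there is any such $w$. A least one then exists, because $w\|p_w-x\|\le wR$. Neither $w_1$ nor $w_2$ depends on $S$.

Consider the following three events, omitting the second if $w_2$ does not exist:
$$\|y_{w_1}-p_{w_1}\|\le R,\qquad w_2\|y_{w_2}-p_{w_2}\|\le\epsilon,\qquad\sum_{w\in2^{\mathbb Z},\,w\ge w_1}D_w\le\epsilon R .$$
By Lemma 1 and Markov's inequality, their failure probabilities total at most $(64+4+16)\nu^2/\epsilon^2<0.01$. Assume that they hold.

The first event gives $\|y_{w_1}-x\|\le2R$. So $w_1\in\mathcal W$, and (7) gives $\|b-x\|\le2R$.

The second event gives $w_2\notin\mathcal W$. Hence every $w\in\mathcal W$ satisfies $w\|p_w-x\|\le2\epsilon$. For such $w$, (8) gives $F(p_w)-F^*\le2\epsilon R$, and also $\frac w2\|p_w-x\|^2\le\epsilon R$. With the third event, every $w\in\mathcal W$ with $w\ge w_1$ satisfies
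$$F(y_w)\le G_w(p_w)+D_w\le F^*+4\epsilon R .$$
If $\hat w$ exists, take $w=\hat w$. Otherwise $\mathcal W=2^{\mathbb Z}$, and $y_w\to x=b$ as $w\to\infty$, so the bound follows by continuity of $F$. ∎

### A.2 Proof of Theorem 2

#### A.2.1 One node

**Proof of Lemma 2.** Condition on the earlier clients, so that $x$ is fixed. Put $R=\max\{r(x),\rho\}$ and choose $w_1$ as in (9). For $w\in\{w_1,2w_1,4w_1,8w_1\}$, Lemma 1 gives
$$\mathbb EF(y_w)-F^*\le2\epsilon R+8\nu^2R/\epsilon\le201\,\nu R .$$
By (1), $r(y_w)>R/8$ implies $F(y_w)-F^*\ge(R/8)\,s(\rho/8)$. By Markov's inequality, all four points satisfy $r(y_w)\le R/8$, except with probability at most $6432\,\nu/s(\rho/8)$. Assume that they do.

Then $\|y_{w_1}-x\|\le9R/8$, so $w_1\in\mathcal W$ and $\|b-x\|\le9R/8$. If $r(x)<\rho$, then (3) gives $r(x^+)\le\rho+\frac32\rho$, which proves (4).

Otherwise $R=r(x)$. Then $8w_1\|y_{8w_1}-x\|\ge7w_1R>\epsilon$, so $\hat w\in\{w_1,2w_1,4w_1\}$. Consequently
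$$r(b)\le R/8,\qquad 7R/8\le\|b-x\|\le9R/8 .$$
If $a$ is accepted, then $r(x^+)=r(a)\le R/8+3R/8=R/2$. If it is rejected, then
$$r(a)>7R/24-R/8=R/6\ge r(b)=r(x^+).$$
In both cases $r(x^+)\le\min\{r(a),R/2\}$. ∎

#### A.2.2 One subtree

**Proof of Lemma 3.** Give a node of size $2^hn$ the *height* $h$, and ignore nodes of negative height. Call a node *faulty* if it violates (4). This event is determined by the clients up to the end of its cohort. By Lemma 2 and (5), its probability given the earlier clients is at most $p\,2^{-h/2}$.

*Progress.* Consider a node of height $0$ in the subtree of a node $u$. Call it *clean in $u$* if no node on the path from it to $u$, endpoints included, is faulty or has a faulty child. Let $\gamma(u)$ count the nodes clean in $u$. We claim that every nonfaulty $u$ satisfies
$$r(x_u^+)\le\max\{4\rho,\ 2^{-\gamma(u)}r(x_u)\}.\tag{10}$$

At height $0$ we have $\gamma(u)=1$. If $u$ has a faulty child, then $\gamma(u)=0$. In both cases (10) follows from (4). Otherwise $\gamma(u)$ is the sum of the values of its two children. Applying (10) to them in turn bounds $r(a)$ by the right side of (10), and (4) passes this bound to $x_u^+$. This proves the claim by induction.

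*Counting faults.* Let $Z_h$ be the number of faulty nodes of height $h$ in the subtree of $v$, and put
$$X=\sum_{h=0}^k2^{h+1}Z_h .$$
A fault at height $h$ makes at most $2^{h+1}$ nodes unclean. So if $X\le2^{k-1}$, then $v$ is nonfaulty and $\gamma(v)\ge2^{k-1}$.

The $2^{k-h}$ nodes of height $h$ have consecutive disjoint cohorts. Subtracting conditional probabilities from their fault indicators gives
$$Z_h\le p\,2^{k-3h/2}+M_h,$$
where $M_h$ is a sum of martingale differences with $\mathbb EM_h^2\le p\,2^{k-3h/2}$. Hence $X\le7p\,2^k+M$, where $M=\sum_h2^{h+1}M_h$. By Minkowski's inequality,
$$(\mathbb EM^2)^{1/2}\le2\sqrt p\,2^{k/2}\sum_{h=0}^k2^{h/4}\le13\sqrt p\,2^{3k/4}.$$
Since $7p\le1/4$, Chebyshev's inequality gives
$$\Pr(X>2^{k-1})\le\Pr(M>2^{k-2})\le2704\,p\,2^{-k/2}.$$

*Ancestors.* Consider the proper ancestors of $v$, together with the right siblings of $v$ and of those ancestors. There are at most two such nodes at each height $h\ge k$. All are nonfaulty, except with probability at most $7p\,2^{-k/2}$.

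Let $\Lambda\ge4\rho$ be the bound in the lemma, which now holds for $v$. By (4), a nonfaulty right sibling whose input is within $\Lambda$ of $x^*$ has its output within $\Lambda$. A nonfaulty parent with $r(a)\le\Lambda$ also has its output within $\Lambda$. Induction up the tree finishes the proof. ∎

#### A.2.3 Proof of the main theorem

Put $R_k=2^{-k}B$. Let $K$ be the largest $k\ge0$ with $(R_k/8)\,s(R_k/8)\ge\Delta$, or $K=-1$ if there is none. By monotonicity, this inequality holds for all $0\le k\le K$. Also $\psi(r)=\Delta/r$ for $r\le R_{K+1}/8$, so
$$\mathcal N(\Delta)\ge\frac{\sigma^2R_{K+1}^2}{128\,\Delta^2}.\tag{11}$$

It suffices to prove that, with probability at least $0.98$,
$$r(\bar x)\le8R_{K+1}.\tag{12}$$
Indeed, the last cohort is independent of $\bar x$. Theorem 1 then gives, with conditional probability at least $0.99$,
$$r(\hat x)\le24R_{K+1},\qquad F(\hat x)-F^*\le3200\,\sigma R_{K+1}/\sqrt m.\tag{13}$$
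By (11) and $m>N/4$, the last quantity is at most $\Delta$ once $C$ is large enough.

If $K=-1$, Theorem 1 and (3) at the root give $r(\bar x)\le B+\frac83B$, which proves (12). Assume from now on that $K\ge0$.

*Cost of each scale.* For $0\le k\le K$, let $n_k$ be the least power of two satisfying (5) with $\rho=R_k$. This sequence is nondecreasing. Since $s\le\sigma$, we have $n_k\le C\sigma^2/s(R_k/8)^2$. On $[R_k/16,R_k/8]$ we have $\psi\le2s(R_k/8)$. Integrating over these intervals gives
$$\sum_{k=0}^Kn_k\le C\,\mathcal N(\Delta).\tag{14}$$

*Phases.* Let $n^{(1)}<\dots<n^{(J)}=n_K$ be the distinct values of $n_k$. Let $c_j$ be the multiplicity of $n^{(j)}$. Put $\rho_0=2B$ and $\rho_j=2^{-c_j}\rho_{j-1}$. Then $\rho_j=R_k$ for the last $k$ with $n_k=n^{(j)}$, so the pair $(\rho_j,n^{(j)})$ satisfies (5).

Let $m_j$ be the least power of two with
$$m_j\ge\max\Big\{2c_jn^{(j)},\ \sqrt{n^{(j)}n_K}\Big\}.$$
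Summing a geometric series gives $\sum_jm_j\le11\sum_kn_k$.

*Placing the phases in the tree.* Put $t_0=0$. Let $t_j'$ be the least multiple of $m_j$ that is at least $t_{j-1}$, and put $t_j=t_j'+m_j$. By (14), $t_J\le2\sum_jm_j\le m$ when the constant in the theorem is large enough. So the clients with indices in $(t_j',t_j]$ form a node $v_j$. These nodes are deterministic and are used only in the analysis.

The input of $v_1$ is $0$. For $j\ge2$, we claim that the input of $v_j$ is the output of $v_{j-1}$ or of one of its ancestors. Let $g$ be the largest power of two dividing $t_j'$. By the recursion, the input of $v_j$ is the output of the node $u=(t_j'-g,t_j']$. Since $g\ge m_j>t_j'-t_{j-1}$, this node contains client $t_{j-1}$.

Moreover $g\ge m_{j-1}$. This is clear if $m_j\ge m_{j-1}$. Otherwise $t_j'=t_{j-1}$, which is a multiple of $m_{j-1}$. Dyadic intervals that meet are nested, so $u$ contains $v_{j-1}$, as claimed.

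*Conclusion.* Apply Lemma 3 to each $v_j$ with the pair $(\rho_j,n^{(j)})$. The total failure probability is at most
$$3000\,p\sum_j\Big(\frac{n^{(j)}}{m_j}\Big)^{1/2}\le3000\,p\sum_j\Big(\frac{n^{(j)}}{n_K}\Big)^{1/4}\le\frac{3000\,p}{1-2^{-1/4}}<0.02 .$$
Suppose no failure occurs, and the input of $v_j$ is within $4\rho_{j-1}$ of $x^*$. This holds for $j=1$. Since $m_j/(2n^{(j)})\ge c_j$, the outputs of $v_j$ and of all its ancestors are within $4\rho_j$ of $x^*$. By the claim, so is the input of $v_{j+1}$ when $j<J$. By induction, the output of the root is within $4\rho_J=8R_{K+1}$ of $x^*$. This is (12). ∎

#### A.2.4 Proof of Corollary 1

Split the clients into $2k$ groups of size $N'=\lfloor N/(2k)\rfloor$, with $k=\lceil C_1\log(2/\delta)\rceil$ for a large universal $C_1$. Run FedSAND on each of the first $k$ groups.

Apply the preceding proof with accuracy $\Delta/3$, noting that $\mathcal N(\Delta/3)\le9\mathcal N(\Delta)$. By (11) and (13), there is a radius $R'$ with $\sigma R'\le C\Delta\sqrt{\mathcal N(\Delta)}$ such that each output is *good* with probability at least $0.95$. Here good means that it has excess loss at most $\Delta/3$ and lies within $R'$ of $x^*$. By Hoeffding's inequality, more than half of the outputs are good, except with probability $\delta/2$.

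Take a smallest ball that is centered at an output $\bar y$ and contains more than half of the outputs. Its radius is at most $2R'$, and it contains a good output. For each output $y$ in this ball, estimate $F(y)-F(\bar y)$ by the median of $F_S(y)-F_S(\bar y)$ over the last $k$ groups $S$.

Each group's estimate has variance at most $4\sigma^2R'^2/N'$, so it is accurate to $\Delta/3$ with probability at least $0.9$. By Hoeffding's inequality and a union bound, all medians are accurate to $\Delta/3$, except with probability $\delta/2$. The output with the smallest median then has excess loss at most $\Delta$. ∎

### A.3 Proof of Theorem 3

Write $\psi=\psi(R)$, and set
$$k=\Big\lfloor\frac{\sigma^2}{3888\,\psi^2}\Big\rfloor,\qquad L=10N^2+10 .$$
Then $k\ge2$ and $k\ge\sigma^2/(8000\psi^2)$. We work in $(\mathbb R^k)^{\otimes L}$, which has dimension $d=k^L$.

*The population.* A client is a pair $z=(\ell,u)$, where $\ell$ is uniform on $\{1,\dots,L\}$ and $u$ is independently uniform on $\{\pm k^{-1/2}\}^k$. Let $P_z$ be the orthogonal projection that acts as $uu^\top$ on factor $\ell$ and as the identity on the other factors. For $\|x^*\|=R/4$, define
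$$f(x;z)=\frac\sigma2\|P_z(x-x^*)\|+2\sigma\big(\|x\|-R/4\big)_+ .$$
These losses are convex and nonnegative, and they vanish at $x^*$. The second term is common to all clients, so $f(\cdot;z)-F$ is $\sigma$-Lipschitz. This is Assumption 1.

*Growth.* Fix $\ell$ and a unit vector $v$, with slices $v_1,\dots,v_k$ along factor $\ell$. Then $Y=\|P_zv\|=\|\sum_iu_iv_i\|$ satisfies
$$\mathbb EY^2=\frac1k,\qquad\mathbb EY^4=\frac1{k^2}\Big(1+2\sum_{i\ne j}\langle v_i,v_j\rangle^2\Big)\le\frac3{k^2}.$$
Hölder's inequality gives $\mathbb EY\ge(\mathbb EY^2)^{3/2}/(\mathbb EY^4)^{1/2}\ge1/\sqrt{3k}$. Therefore, for every $x$,
$$F(x)-F^*\ge\frac{\sigma\,r(x)}{2\sqrt{3k}}\ge18\,\psi\,r(x).\tag{15}$$
Since $\psi\ge s(R)$, this gives the required growth for $r(x)\le R$. For $r(x)\ge R$, the second term of $f$ is at least $2\sigma(r(x)-R/2)\ge\sigma\,r(x)$. So Assumption 2 holds.

*The hidden component.* Draw $x^*$ uniformly from the sphere of radius $R/4$. Let $Q$ be the orthogonal projection onto $\bigcap_i\ker P_{z_i}$. With probability at least $1-N^2/(2L)\ge0.95$, the sampled clients act on distinct factors. In that case $Q$ has rank
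$$D=(k-1)^Nk^{L-N}=d(1-1/k)^N\ge2^{10}.$$
Given the $z_i$, the ratio $\|Qx^*\|^2/\|x^*\|^2$ has mean $D/d$ and variance $2D(d-D)/(d^2(d+2))\le2D/d^2$. By Chebyshev's inequality, it is at least $D/(2d)$, except with probability $8/D$. Since $1-1/k\ge e^{-2/k}$, with probability at least $0.94$,
$$\|Qx^*\|\ge\frac{R}{4\sqrt2}\,e^{-N/k}.\tag{16}$$

*Indistinguishability.* Given the $z_i$, the reflection $x^*\mapsto x^*-2Qx^*$ preserves the law of $x^*$, the event (16), and all $N$ sampled losses. It moves $x^*$ by $2\|Qx^*\|$. So, conditionally on (16), any output is at distance at least $\|Qx^*\|$ from $x^*$ with probability at least $1/2$.

By (15), with probability at least $0.47$, the excess loss is at least
$$\frac{18}{4\sqrt2}\,\psi R\,e^{-N/k}\ge\frac{18}{4\sqrt2\,e}\,\Delta>\Delta,$$
where we used $N\le k\log(eR\psi/\Delta)$. This holds on average over $x^*$, so it holds for some fixed $x^*$. ∎

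### A.4 Proof of Corollary 2

Let $r_\Delta=\sup\{r\le B:\ r\,s(r)\le\Delta\}$, which agrees with the earlier definition for Hölder profiles. The hypotheses give $r_\Delta\ge200\Delta/\sigma$. Hence $\mathcal N(\Delta)\ge\sigma^2r_\Delta^2/(2\Delta^2)\ge1$, and the upper bounds follow from Theorem 2.

Let $\mathcal L^*$ be the supremum of $\mathcal L(R)$ over all $R\le B$ with $\psi(R)\le\sigma/100$. Theorem 3 gives $N^*(\Delta)\ge\mathcal L^*/8000$.

*Hölder profiles.* Take $t=\min\{1/(q-1),\log(B/r_\Delta)\}$ and $R=r_\Delta e^t$. Then $\psi(R)=e^{(q-1)t}\Delta/r_\Delta$, and this is at most $\sigma/200$. Therefore
$$\mathcal L(R)\ge e^{-2}\,\frac{\sigma^2r_\Delta^2}{\Delta^2}\,(1+t).$$
By (6), this is at least $c\,\mathcal N(\Delta)$.

*General profiles.* The choice $R=r_\Delta/2$ is admissible and gives $\mathcal L^*\ge\sigma^2r_\Delta^2/(4\Delta^2)$. So the part of the integral (2) below $r_\Delta$ is at most $2\mathcal L^*$.

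For $R>r_\Delta$, monotonicity gives $\psi(R)=s(R)\ge\Delta/r_\Delta$. Such $R$ are admissible, so
$$\frac{\sigma^2}{\psi(R)^2}\le\frac{\mathcal L^*}{1+\log(R/r_\Delta)}.$$
Integrating against $dR/R$ yields
$$\mathcal N(\Delta)\le\mathcal L^*\big(2+\log(1+\log(B/r_\Delta))\big)\le C\,\mathcal L^*\log\log(\sigma B/\Delta).\qquad∎$$
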